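# The Shape of the Stationary Density of a Dissipative Differential Equation Driven by the Fractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary density of a scalar equation with additive fractional noise, when the derivative of the drift lies between two negative constants. This density is log-concave if the drift is affine or if $H=1/2$. We prove that, for a typical drift in the sense of Baire, it is log-concave only if $H=1/2$, and it has finitely many modes if and only if $H\leqslant 1/2$. For every $H$, the stationary law is still a bi-Lipschitz image of the Gaussian law, and we determine the best constants.

**Contents.** 1. Introduction. 2. Preliminaries: pathwise stationary solutions. 3. Comparison with the Gaussian law. 4. Failure of log-concavity. 5. Response to an oscillating perturbation. 6. Number of modes when $H>1/2$. 7. Number of modes when $H<1/2$.

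## 1. Introduction

Let $f=f_b$ be the density of the stationary solution of
$$dX_t=b(X_t)\,dt+\sigma\,dB_t, \tag{1}$$
where $B$ is a fractional Brownian motion with Hurst index $H\in(0,1)$ and $\sigma\neq0$. Fix $0<\lambda<\Lambda$. The drift ranges over
$$\mathcal D:=\{b\in C^1(\mathbb R):-\Lambda\leqslant b'\leqslant-\lambda\},$$
which is completely metrizable for the locally uniform convergence of $b$ and $b'$.

The density $f$ has been estimated with kernels by Bertin et al. [3] and Amorino et al. [1], and by projection, for exactly this type of drift, by Marie [14]. Marie assumes that $f\in\mathbb L^2$ and checks it in the two cases where $f$ is explicit. If $b$ is affine, $f$ is Gaussian. If $H=1/2$, $f(x)$ is proportional to $\exp(2\sigma^{-2}\int_0^xb)$. In both cases $f$ is in fact strongly log-concave.

*Does dissipativity make $f$ log-concave, or at least unimodal, for every $H$?* If so, one could hope to estimate $f$ under a shape constraint, with no dimension or bandwidth to select.

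The known theorems concern the size and the smoothness of densities. Besalú, Kohatsu-Higa and Tindel [4] prove Gaussian bounds in finite time. Li, Panloup and Sieber [13] prove smoothness and Gaussian bounds, with unspecified constants, for the stationary density. Anzeletti et al. [2] obtain Besov regularity and Gaussian bounds for singular drifts.

The shape has been studied by physicists. Guggenberger, Chechkin and Metzler [9] observe two modes in simulations with $H>1/2$ and superlinear drifts. Meerson and Sasorov [15] recover this formally as $H\to1$. They also note that, for $H<1/2$, the most likely path of the fractional Ornstein–Uhlenbeck process to a high level starts by going down. That effect underlies our counterexample for $H<1/2$. We know of no earlier theorem on the log-concavity or the modes of $f$ for nonlinear $b\in\mathcal D$ and $H\neq1/2$.

Our results hold for arbitrary $\lambda<\Lambda$.

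- For every $H$, the increasing map transporting $\mathcal N(0,1)$ to $f$ is bi-Lipschitz, and we find the best constants. They are those of the Langevin equation if and only if $H\geqslant1/2$ (Theorem 3.1).
- For every $H\neq1/2$, the drifts with a log-concave density are nowhere dense in $\mathcal D$. A drift with a single kink, possibly smoothed, is already a counterexample (Theorem 4.2).
- For $H>1/2$, a typical drift gives infinitely many modes (Theorem 6.1).
- For $H<1/2$, a typical drift gives finitely many modes, and every drift close to an affine one gives exactly one (Theorem 7.3).

Section 2 collects the tools. Both theorems on modes rest on a high-frequency response formula, proved in Section 5.

**Notations:**

1. Replacing $X$ by $X/\sigma$ and $b$ by $b(\sigma\,\cdot)/\sigma$, we take $\sigma=1$.
2. $\mathcal L$ is the set of Lipschitz functions $b$ with $-\Lambda\leqslant b'\leqslant-\lambda$ a.e.
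3. $\mathcal D_\infty$ is the set of smooth $b$ whose derivatives of order at least $1$ are bounded, with $-\Lambda<\inf b'\leqslant\sup b'<-\lambda$. It is dense in $\mathcal D$: mollify, then take a convex combination with $x\mapsto-(\lambda+\Lambda)x/2$.
4. $\Phi$ is the standard normal distribution function, $F$ is that of $X_0$, $S:=\Phi^{-1}\circ F$ and $T:=S^{-1}$. The median of $X_0$ is $\mu:=T(0)$.
5. A continuous function $f$ *has at least $N$ modes* if there are $x_0<\dots<x_{2N}$ with $f(x_{2j-1})>f(x_{2j-2})\vee f(x_{2j})$ for $1\leqslant j\leqslant N$.
6. $\|\cdot\|_p$, for $p<\infty$, is the norm of $\mathbb L^p(\mathbb P)$. The positive constants $\mathfrak c$ and $C$ may change from line to line.

## 2. Preliminaries: pathwise stationary solutions

This section represents $X_0$ as a functional of the past of the noise, and recalls the published results used later.

Time runs over $\mathbb R_-$. Let $\Omega$ be the space of continuous paths $w$ with $w_0=0$ and $w_t=o(|t|)$ at $-\infty$, normed by $\sup_t|w_t|/(1+|t|)$ and equipped with the law $\mathbb P$ of $B$. Driving paths that differ by a constant are identified.

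Let $\mathcal J$ be the set of functions $J(t)=\exp(-\int_0^ta)$, where $a:\mathbb R_+\to[\lambda,\Lambda]$ is Borel. It is convex, being described by $J(0)=1$ and $\lambda J\leqslant-J'\leqslant\Lambda J$. Set
$$I_J(w)=\int_{-\infty}^0J(-u)\,dw_u:=\int_0^\infty J'(t)w_{-t}\,dt,\qquad |J|_H:=\|I_J(B)\|_2 .$$
If $y$ and $r$ grow at most linearly and $dy_u=(-a(-u)y_u+r_u)\,du+dw_u$, variation of constants gives
$$y_0=I_J(w)+\int_0^\infty J(t)r_{-t}\,dt. \tag{2}$$

A *time-dependent drift* is a Borel function $b(t,x)$ with $b(t,\cdot)\in\mathcal L$ and $\sup_t|b(t,0)|<\infty$.

**Lemma 2.1.** *For every time-dependent drift $b$ and every $w\in\Omega$, the equation $dx_t=b(t,x_t)dt+dw_t$ has a unique continuous solution $x=X^b(w)$ with at most linear growth. If $\widetilde x=X^{\widetilde b}(\widetilde w)$, then*
$$\widetilde x_0-x_0=I_J(\widetilde w-w)+\int_0^\infty J(t)\,(\widetilde b-b)(-t,\widetilde x_{-t})\,dt. \tag{3}$$
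*Here $J\in\mathcal J$, and $-a(t)$ is the slope of $b(-t,\cdot)$ between $x_{-t}$ and $\widetilde x_{-t}$. When these points coincide, $a(t)\in[\lambda,\Lambda]$ is arbitrary.*

*Proof.* Put $Y_t^\theta:=\theta\int_0^\infty e^{-\theta u}(w_t-w_{t-u})du$. The equation is equivalent to
$$x_t=Y_t^\Lambda+\int_0^\infty e^{-\Lambda u}\big(b(t-u,x_{t-u})+\Lambda x_{t-u}\big)du .$$
For the norm $\sup_t|x_t|/(K+|t|)$, the right-hand side has Lipschitz constant at most $(1-\lambda/\Lambda)(1+1/(K\Lambda))$. It is thus a contraction for large $K$. Formula (3) is (2) applied to $\widetilde x-x$. ∎

For $b\in\mathcal L$, uniqueness shows that $X_t:=X_t^b(B)$ is a fixed functional of $(B_{t+u}-B_t)_{u\leqslant0}$. So $X$ is the stationary solution of Hairer [10].

By (3) and dominated convergence, $X_0^{b_n}\to X_0^b$ when $b_n\to b$ pointwise in $\mathcal L$. In particular, $b\mapsto f_b(x)dx$ is weakly continuous on $\mathcal D$. Formula (3) also gives
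$$\sup_t|X_t^{\widetilde b}-X_t^b|\leqslant\|\widetilde b-b\|_\infty/\lambda. \tag{4}$$

Next, let $b\in\mathcal D_\infty$, $g\in C_b^1$ and $L\in(0,\infty]$. For small $\eta$, let $X^\eta$ have drift $b+\eta g\mathbf 1_{t\geqslant-L}$. By (3) and (4), for $\varphi\in C_c^\infty$,
$$\frac d{d\eta}\mathbb E\varphi(X_0^\eta)\Big|_{\eta=0}=\int_0^L\mathbb E\big[\varphi'(X_0)\mathsf J(t)g(X_{-t})\big]dt,\qquad\mathsf J(t):=\exp\int_{-t}^0b'(X_u)du. \tag{5}$$

**Example 2.2.** For $b(x)=-\theta x$, the solution is the fractional Ornstein–Uhlenbeck process $Y^\theta$, with variance $s_\theta^2=H\Gamma(2H)\theta^{-2H}$. Since $dB=dY^\theta+\theta Y^\theta dt$,
$$I_J(B)=Y_0^\theta+\int_0^\infty(J'+\theta J)(t)\,Y_{-t}^\theta\,dt. \tag{6}$$
The correlation function $\rho_\theta$ satisfies $1-\rho_\theta(t)=O(t^{2H})$ at $0$. It is $C^1$ on $(0,\infty)$, because the equation gives
$$\rho_\theta(t)=1-\theta\int_0^t\rho_\theta+\frac\theta{2s_\theta^2}\int_0^\infty e^{-\theta u}\big((t+u)^{2H}-t^{2H}-u^{2H}\big)du .$$
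For $H\neq1/2$, $s_\theta^2\rho_\theta(t)\sim H(2H-1)\theta^{-2}t^{2H-2}$ at infinity [7, Theorem 2.3]. So for $H<1/2$, $\rho_\theta$ attains a negative minimum. This minimum exceeds $-1$, since $|\rho_\theta(t)|=1$ would force $|\rho_\theta(kt)|=1$ for all $k\in\mathbb N$.

**Example 2.3.** For $c\in\mathbb R$, consider the broken line $b_c(x):=c+\max(-\lambda x,-\Lambda x)$. Then
$$X_0^{b_c}=\max_{J\in\mathcal J}\Big\{c\int_0^\infty J+I_J(B)\Big\}. \tag{7}$$
Indeed, (2) applies for any $a$, with $r_u=b_c(X_u)+a(-u)X_u\geqslant c$. Equality holds for $a(t)=\lambda\mathbf 1_{X_{-t}\geqslant0}+\Lambda\mathbf 1_{X_{-t}<0}$.

We now recall three results.

**Gaussian inequalities.** The Cameron–Martin space $\mathcal H$ consists of the paths $h_G(t)=\mathbb E(GB_t)$, where $G$ is in the closed linear span of $B$. One has $|h_G|_{\mathcal H}=\|G\|_2$ and $I_J(h_G)=\mathbb E(GI_J(B))$. Let $\mathbb B$ be the unit ball of $\mathcal H$. For a Borel set $A$, $r\geqslant0$ and $h\in\mathbb B$,
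$$\mathbb P(A+rh)\leqslant\Phi\big(\Phi^{-1}(\mathbb P(A))+r\big)\leqslant\mathbb P(A+r\mathbb B). \tag{8}$$
These are the shift inequality [12] and the isoperimetric inequality [5].

**Girsanov's theorem** (see [13, Section 3]). Let $\nu=H-1/2$, and write $B_t-B_s=c_H\int((t-u)_+^\nu-(s-u)_+^\nu)dW_u$ with $W$ a Brownian motion. Let $v$ be a process on $[-L,0]$, adapted to the increments of $W$. Assume that $v$ is bounded if $H<1/2$, and has Hölder paths of order greater than $\nu$ if $H>1/2$. Define
$$\mathcal Kv(t):=c_H'\begin{cases}\displaystyle\int_{-L}^t(t-u)^{-\nu-1}v_u\,du&\text{if }H<1/2,\\[2mm]\displaystyle(t+L)^{-\nu}v_t+\nu\int_{-L}^t(t-u)^{-\nu-1}(v_t-v_u)\,du&\text{if }H>1/2,\end{cases}$$
where $c_H'$ is such that $c_H\int_{-L}^t(t-u)^\nu\mathcal Kv(u)du=\int_{-L}^tv$. Set
$$M(v):=\int_{-L}^0\mathcal Kv\,dW,\qquad\langle M(v)\rangle:=\int_{-L}^0(\mathcal Kv)^2,\qquad\mathcal E(v):=e^{M(v)-\langle M(v)\rangle/2}.$$
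If $\mathbb Ee^{\langle M(v)\rangle/2}<\infty$, then $dB_t-v_t\mathbf 1_{t\geqslant-L}dt$ defines a fractional Brownian motion under $\mathcal E(v)\cdot\mathbb P$.

**Regularity** [13, Theorems 1.1 and 1.5]. For $b\in\mathcal L$, $f_b$ is continuous. For $b\in\mathcal D_\infty$ and $g_1,g_2\in C_b^\infty$, the map $(p,x)\mapsto f_{b+p_1g_1+p_2g_2}(x)$ is smooth for $p$ near $0\in\mathbb R^2$.

## 3. Comparison with the Gaussian law

When $H=1/2$, Caffarelli's theorem [6] deduces bounds on $T'$ from bounds on $(\log f)''$. This section obtains the best bounds for every $H$, without convexity. Put
$$s_-:=\inf_{J\in\mathcal J}|J|_H,\qquad s_+:=\sup_{J\in\mathcal J}|J|_H .$$

**Theorem 3.1.** *For every time-dependent drift, $T$ is a bi-Lipschitz bijection of $\mathbb R$, and $s_-\leqslant T'\leqslant s_+$ a.e. Consequently, a.e.,*
$$\frac1{s_+}\Phi'\Big(\frac{x-\mu}{s_-}\Big)\leqslant\frac{\Phi'(S(x))}{s_+}\leqslant f(x)\leqslant\frac{\Phi'(S(x))}{s_-}\leqslant\frac1{s_-}\Phi'\Big(\frac{x-\mu}{s_+}\Big), \tag{9}$$
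*and $\int f^2\leqslant(2\sqrt\pi s_-)^{-1}$. Both constants are optimal: some $b\in\mathcal D$ satisfies $T(z)/z\to s_\pm$ as $z\to\pm\infty$.*

*If $H\geqslant1/2$, then $s_-=s_\Lambda$ and $s_+=s_\lambda$. If $H<1/2$, then $2^{-H}s_\Lambda\leqslant s_-<s_\Lambda$ and $s_\lambda<s_+\leqslant\sqrt2s_\lambda$.*

*Proof.* We first study the constants, then prove the bounds, and finally show that they are optimal.

**Step 1.** For $H=1/2$, $|J|_H^2=\int J^2$. For $H>1/2$, $|J|_H^2=H(2H-1)\iint J(t)J(u)|t-u|^{2H-2}dt\,du$. Both expressions increase with $J$, which gives $s_\pm$.

Let $H<1/2$, and let $\tau,\tau'$ be independent with density $-J'$. Then
$$\tfrac12\mathbb E(\tau\wedge\tau')^{2H}\leqslant|J|_H^2=\tfrac12\mathbb E\big(\tau^{2H}+\tau'^{2H}-|\tau-\tau'|^{2H}\big)\leqslant\mathbb E\tau^{2H}.$$
Comparison with exponential variables gives $s_{2\Lambda}^2\leqslant|J|_H^2\leqslant2s_\lambda^2$.

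Take $a=\Lambda$ on an interval where $\rho_\lambda<0$, and $a=\lambda$ elsewhere. By (6), $\mathbb E(I_J(B)Y_0^\lambda)>s_\lambda^2$, so $s_+>s_\lambda$. Exchanging $\lambda$ and $\Lambda$ gives $J$ with $\mathbb E(I_J(B)Y_0^\Lambda)<s_\Lambda^2$. Some convex combination of this $J$ and $e^{-\Lambda\cdot}$ then has norm less than $s_\Lambda$.

**Step 2.** By (3), $X_0(w+h)\leqslant X_0(w)+s_+|h|_{\mathcal H}$. The second inequality in (8) yields
$$S(x+rs_+)\geqslant S(x)+r .$$
Let $G$ be the element of least norm in the closure of the convex set $\{I_J(B):J\in\mathcal J\}$. Then $\|G\|_2=s_-$, and $\mathbb E(GI_J(B))\geqslant s_-^2$ for all $J$. With $h=h_G/s_-$, (3) gives $X_0(w-rh)\leqslant X_0(w)-rs_-$ for $r\geqslant0$. Thus $\{X_0\leqslant x+rs_-\}\subset\{X_0\leqslant x\}+rh$, and the first inequality in (8) yields
$$S(x+rs_-)\leqslant S(x)+r .$$
Since $F$ is not constant, this also shows that $S$ is finite. Hence $S$ is bi-Lipschitz, with $1/s_+\leqslant S'\leqslant1/s_-$. The bounds on $f$ follow from $f=\Phi'(S)S'$ and $\int f^2=\int\Phi'^2/T'$.

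**Step 3.** For the drift $b_0$, (7) gives $T(z)\geqslant z|J|_H$ for all $z$ and $J$. So $T(z)\geqslant s_+z$ for $z>0$, and $T(z)\geqslant s_-z$ for $z<0$. Step 2 gives the reverse inequalities up to the additive constant $T(0)$. By (4), mollifying $b_0$ changes $T$ by a bounded function. ∎

## 4. Failure of log-concavity

In this section $H\neq1/2$ and $\iota:=\operatorname{sign}(1-2H)$. We show that the broken line $b_{\iota R}$ is a counterexample for large $R$. Its quantiles are governed by
$$Q_c(z):=\sup_{J\in\mathcal J}\Big\{c\int_0^\infty J+z|J|_H\Big\},\qquad z\geqslant0 .$$

**Lemma 4.1.** *The function $v\mapsto Q_\iota(\sqrt{2v})$ is not concave on $(0,\infty)$.*

*Proof.* Let $\theta=\lambda$ if $H<1/2$, and $\theta=\Lambda$ if $H>1/2$. Write $Y,s,\rho$ for $Y^\theta,s_\theta,\rho_\theta$. For $J\in\mathcal J$, put
$$\alpha:=|a-\theta|J=-\iota(J'+\theta J),\qquad m:=\int_0^\infty\alpha=\iota\Big(1-\theta\int_0^\infty J\Big).$$
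By (6), $I_J(B)=Y_0-\iota\int\alpha(t)Y_{-t}dt$, so $|J|_H\leqslant s(1+m)$. Moreover,
$$Q_\iota(z)=\frac\iota\theta+sz+\Delta(z),\qquad\Delta(z):=\sup_{J\in\mathcal J}\Big\{z(|J|_H-s)-\frac m\theta\Big\}\geqslant0 .$$
Let $\kappa\leqslant s$ be the supremum of $(|J|_H-s)/m$ over the $J$ with $m>0$. We shall see that $\kappa>0$. Then $\Delta$ vanishes on $[0,z_0]$, where $z_0:=1/(\theta\kappa)$.

It is enough to prove that
$$\Delta(z_0+u)/u^2\longrightarrow\infty\quad\text{as }u\downarrow0. \tag{10}$$
Indeed, the symmetric second difference of $Q_\iota(\sqrt{2v})$ at $v=z_0^2/2$, with step $h$, equals $\Delta(\sqrt{z_0^2+2h})+O(h^2)$. By (10), it is positive for small $h$.

**Case $H>1/2$.** Take $a=\lambda$ on $[0,\ell]$, with $\ell\leqslant1$, and $a=\Lambda$ elsewhere. Then $m\geqslant\mathfrak c\ell$ and
$$|J|_H\geqslant\frac{\mathbb E(I_J(B)Y_0)}s=s+s\int\alpha\rho\geqslant s+sm(1-C\ell^{2H}).$$
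Hence $\kappa=s$ and $\Delta(z_0+u)\geqslant sm\,(u-C(z_0+u)\ell^{2H})$. Choosing $\ell^{2H}$ to be a small multiple of $u$ gives $\Delta(z_0+u)\geqslant\mathfrak cu^{1+1/(2H)}$ for small $u$. This implies (10).

**Case $H<1/2$.** Let $\rho(t_*)=-\varrho\in(-1,0)$ be the minimum of $\rho$. For every $J$,
$$\frac{|J|_H^2}{s^2}=1-2\int\alpha\rho+\iint\alpha(t)\alpha(t')\rho(|t-t'|)\,dt\,dt'\leqslant1+2\varrho m+m^2 .$$
Therefore
$$\frac{|J|_H-s}m\leqslant s\Big(\varrho+\frac m2\Big). \tag{11}$$
Now take $a=\Lambda$ on $[t_*,t_*+\ell]$ and $a=\lambda$ elsewhere. As $\ell\to0$, $m$ is of order $\ell$. On that interval $\rho=-\varrho+o(\ell)$, because $\rho'(t_*)=0$. Since $\varrho<1$, for small $\ell$,
$$|J|_H^2/s^2=1+2\varrho m+m^2+o(m^2)>(1+\varrho m)^2 .$$
So $\kappa>s\varrho$. By (11), any sequence approaching the supremum $\kappa$ satisfies $\liminf m\geqslant m_0:=2(\kappa/s-\varrho)>0$. Using this sequence in the definition of $\Delta$ gives $\Delta(z_0+u)\geqslant m_0\kappa u$, and (10) follows. ∎

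**Theorem 4.2.** *Let $H\neq1/2$.*

1. *For every $D\geqslant0$ there is $R_0$ with the following property. If $R\geqslant R_0$, $b\in\mathcal L$ and $\|b-b_{\iota R}\|_\infty\leqslant D$, then neither $f_b$ nor $1-F$ is log-concave.*
2. *The set of $b\in\mathcal D$ such that $f_b$ is log-concave is closed and nowhere dense.*

*Proof.* We use two standard facts (see [16]). A log-concave density has a log-concave survival function. If log-concave laws converge weakly to a law with a density, that density is log-concave.

**Step 1.** Let $T_c$ be the map $T$ associated with $b_c$. We claim that
$$Q_c(z)\leqslant T_c(z)\leqslant Q_c(z)+T_0(0),\qquad z\geqslant0. \tag{12}$$
The lower bound follows from (7). For the upper bound, the set $A=\{w:\sup_JI_J(w)\leqslant T_0(0)\}$ has probability $1/2$. By (7), $X_0^{b_c}\leqslant Q_c(z)+T_0(0)$ on $A+z\mathbb B$. By (8), this set has probability at least $\Phi(z)$.

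**Step 2.** Suppose that $R_n\to\infty$, that $b^{(n)}\in\mathcal L$ is within $D$ of $b_{\iota R_n}$, and that the corresponding survival functions are log-concave. Let $T^{(n)}$ be the associated maps. Since $Q_{\iota R}(Rz)=RQ_\iota(z)$, (4) and (12) show that $T^{(n)}(R_nz)/R_n\to Q_\iota(z)$ uniformly on $\mathbb R_+$.

The inverse of $-\log(1-F)$ is $T\circ\zeta$, where $\zeta(v):=\Phi^{-1}(1-e^{-v})\sim\sqrt{2v}$ at infinity. So the functions $v\mapsto T^{(n)}(\zeta(R_n^2v))/R_n$ are concave. They converge pointwise to $Q_\iota(\sqrt{2v})$, which contradicts Lemma 4.1. This proves the first assertion.

**Step 3.** The set in the second assertion is closed by weak continuity. Let $x_R$ be the zero of $b_{\iota R}$, and let $\beta_R:=b_{\iota R}(\cdot+x_R)$. The kink of $\beta_R$ is at $-x_R$, and $|x_R|\to\infty$.

Given $b\in\mathcal D$ and $k\geqslant1$, for large $R$ we can choose $\widetilde b\in\mathcal D$ such that $\widetilde b=b$ on $[-k,k]$, and $\widetilde b'=\beta_R'$ outside $[-k-1,k+1]\cup[-x_R-1,-x_R+1]$. Then
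$$\|\widetilde b-\beta_R\|_\infty\leqslant|b(0)|+(2k+4)\Lambda .$$
This bound does not depend on $R$. By the first assertion and a translation, $f_{\widetilde b}$ is not log-concave for large $R$. Since $k$ is arbitrary, $b$ is a limit of such drifts. ∎

**Remark.** Dividing $X$ by $R$ shows that the fixed drift $b_\iota$ is a counterexample for all small $|\sigma|$. For $H<1/2$, its kink is at $0$ and its equilibrium is at $1/\lambda$, whereas the proof locates the failure near $1/\lambda+s_\lambda z_0$. So a kink on one side of the equilibrium destroys log-concavity on the other side, where the drift is affine.

## 5. Response to an oscillating perturbation

This section computes (5) for $g(x)=e^{i\xi x}$ and large $\xi$. Throughout, $H\in(0,1)$ and $b\in\mathcal D_\infty$, and constants may depend on $b$. For $t>0$, $y\in\mathbb R$ and $\xi\geqslant0$, put
$$\Psi(t,y,\xi):=\mathbb E\big(\mathsf J(t)e^{i\Theta}\big),\qquad\Theta:=yX_0+\xi(X_{-t}-X_0).$$

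**Lemma 5.1.** *For every $q\in\mathbb N$,*
$$|\Psi(t,y,\xi)|\leqslant C_qe^{-\lambda t/2}\big(1+|y|+\xi(t\wedge1)^H\big)^{-q}.$$

*Proof.* We integrate by parts along one Gaussian coordinate. Let $\chi$ be a smooth probability density supported in $[-1,0]$. For $\delta\in(0,1]$ and $u_0\leqslant0$, define $h$ by $h'(u)=\delta^{H-1}\chi((u-u_0)/\delta)$. By the spectral representation of $B$,
$$|h|_{\mathcal H}^2\leqslant C\int|\widehat{h'}(\omega)|^2|\omega|^{2H-1}d\omega ,$$
and the right-hand side does not depend on $(\delta,u_0)$. So $B=B^\perp+Zh$, where $Z$ is independent of $B^\perp$ and is Gaussian with variance $|h|_{\mathcal H}^{-2}\geqslant\mathfrak c$.

Let $\partial$ denote the derivative in $Z$. Then
$$\partial X_u=\int_{-\infty}^u\exp\Big(\int_r^ub'(X)\Big)h'(r)\,dr\in[0,\delta^H],\qquad\partial X_{u_0}\geqslant e^{-\Lambda}\delta^H .$$
Differentiating the equation repeatedly and using $b'\leqslant-\lambda$, we get by induction $\sup_u|\partial^jX_u|\leqslant C_j\delta^{jH}$ for $j\geqslant1$. Hence $|\partial^j\mathsf J(t)|\leqslant C_j(t\wedge1)e^{-\lambda t/2}$ for $j\geqslant1$.

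If $|\partial\Theta|\geqslant\mathfrak cA$ and $|\partial^j\Theta|\leqslant C_jA$ for all $j\geqslant1$, then $q$ integrations by parts in $Z$ give
$$|\Psi|\leqslant C_qe^{-\lambda t/2}(1+A)^{-q}.$$
We make two choices of $h$.

(i) Take $u_0=0$ and $\delta=t\wedge1$. Then $\partial\Theta=(y-\xi)\partial X_0$, so $A=|y-\xi|(t\wedge1)^H$ is allowed.

(ii) Take $u_0=-t$ and $\delta=1$. Then $\partial\Theta=\big(y\mathsf J(t)+\xi(1-\mathsf J(t))\big)\partial X_{-t}$. If $|y-\xi|\leqslant\xi/2$, then $A=\xi$ is allowed. If $t\leqslant1$ and $|y|\geqslant2\Lambda e^\Lambda\xi t$, then $A=|y|$ is allowed, because $\mathsf J(t)\geqslant e^{-\Lambda}$ and $1-\mathsf J(t)\leqslant\Lambda t$.

If $|y-\xi|\leqslant\xi/2$, (ii) gives the result. Otherwise $|y|+\xi\leqslant5|y-\xi|$, and (i) gives the result when $t\geqslant1$ or $|y|\leqslant2\Lambda e^\Lambda\xi t$. In the remaining case, use the better of (i) and (ii). ∎

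Taking $\xi=0$ and $t\to0$ shows that $f$ is smooth with bounded derivatives.

**Proposition 5.2.** *There are smooth functions $\mathcal R_\xi$ such that, for $\varphi\in C_c^\infty$,*
$$\int_0^\infty\mathbb E\big[\varphi'(X_0)\mathsf J(t)e^{i\xi X_{-t}}\big]dt=\int\varphi'(x)e^{i\xi x}\mathcal R_\xi(x)\,dx .$$
*For every $k\geqslant0$, $\xi^{1/H}\mathcal R_\xi^{(k)}\to\mathfrak g_Hf^{(k)}$ uniformly on $\mathbb R$ as $\xi\to\infty$, where $\mathfrak g_H:=\int_0^\infty e^{-u^{2H}/2}du$.*

*Proof.* The finite complex measure $\int_0^\infty\mathbb E[\mathbf 1_{X_0\in dx}\,\mathsf J(t)e^{i\xi(X_{-t}-X_0)}]dt$ has Fourier transform $\int_0^\infty\Psi(t,y,\xi)dt$. By Lemma 5.1 it has a smooth density $\mathcal R_\xi$, which satisfies the identity, and
$$\mathcal R_\xi^{(k)}(x)=\frac1{2\pi}\int_{\mathbb R}\int_0^\infty(-iy)^ke^{-iyx}\,\Psi(t,y,\xi)\,dt\,dy .$$
The times $t\geqslant1$ contribute $O(\xi^{-q})$ for every $q$. For $t\leqslant1$, substitute $t=u\xi^{-1/H}$. Then $|\Psi|\leqslant C_q(1+|y|+u^H)^{-q}$. By dominated convergence, it remains to show that for fixed $(u,y)$,
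$$\Psi(u\xi^{-1/H},y,\xi)\longrightarrow e^{-u^{2H}/2}\,\mathbb Ee^{iyX_0}.$$

We have $\mathsf J(t)\to1$ and $\xi t\to0$. Hence $\xi(X_{-t}-X_0)=u^HZ_t+o(1)$ a.s., where $Z_t:=t^{-H}B_{-t}$ is standard normal. For fixed $r$, $\mathbb E(Z_tB_r)=O(t^H+t^{1-H})\to0$. So $Z_t$ is asymptotically independent of any finite set of values of $B$. The limit follows by approximating $e^{iyX_0}$ in $\mathbb L^1$ by bounded continuous functions of finitely many such values. ∎

## 6. Number of modes when $H>1/2$

Proposition 5.2 suggests that a perturbation of $b'$ of size $\varepsilon$ and frequency $\xi$ creates ripples of height $\varepsilon\xi^{-1/H}$ in $f$. Near its maximum, $f$ varies by $O(\xi^{-2})$ over one period, so the ripples can dominate when $H>1/2$. This section controls the nonlinear terms.

**Theorem 6.1.** *Let $H>1/2$. For every $N$, the set of $b\in\mathcal D$ such that $f_b$ has at least $N$ modes is open and dense. Hence $f_b$ has infinitely many modes for all $b$ in a dense $G_\delta$ subset of $\mathcal D$.*

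*Proof.* By continuity and the mean value theorem, the values $f(x_j)$ in the definition of modes can be replaced by averages of $f$ against smooth probability densities supported in ordered disjoint intervals. Openness then follows from weak continuity. The last assertion will follow from Baire's theorem.

To prove density, let $b\in\mathcal D_\infty$. After a translation, $f$ attains its maximum at $0$. Fix $0<\gamma<2-1/H$ and put
$$g(x):=-\xi^{-1}\sin(\xi x),\qquad\varepsilon:=\xi^{-\gamma},\qquad\widetilde b:=b+\varepsilon g .$$
As $\xi\to\infty$, $\widetilde b$ eventually belongs to $\mathcal D$ and tends to $b$. Note that $\xi^{-2}=o(\varepsilon\xi^{-1/H})$.

Let $\psi\in C_c^\infty$ be a probability density, and let $\varphi:=\xi\psi(\xi\,\cdot)$. We prove in three steps that
$$\int\varphi f_{\widetilde b}=f(0)+\varepsilon\xi^{-1/H}\Big(\mathfrak g_Hf(0)\int\psi(y)\cos y\,dy+o(1)\Big). \tag{13}$$
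This suffices. Indeed, take $\psi$ supported in $[-1,1]$, and apply (13) to $\psi(\cdot-(j+1)\pi)$ for $j=0,\dots,2N$. For large $\xi$, the averages are below $f(0)$ for even $j$ and above it for odd $j$.

**Step 1.** Let $L:=3\lambda^{-1}\log\xi$. For $0\leqslant\eta\leqslant\varepsilon$, let $X^\eta$ have drift $b+\eta g\mathbf 1_{t\geqslant-L}$. We have $\|\varphi'\|_\infty\|g\|_\infty e^{-\lambda L}\leqslant C\xi^{-2}$. So, by (3),
$$\Big|\int\varphi f_{\widetilde b}-\mathbb E\varphi(X_0^\varepsilon)\Big|+\int_L^\infty\big|\mathbb E[\varphi'(X_0)\mathsf J(t)g(X_{-t})]\big|\,dt\leqslant C\xi^{-2}. \tag{14}$$

**Step 2.** Let $v:=g(X)$ on $[-L,0]$ and $M:=M(v)$. By (1) and (9), $\|X_t-X_u\|_p\leqslant C\sqrt p\,|t-u|^H$ for all $p\geqslant1$. Hence $\|v_t-v_u\|_p\leqslant C\sqrt p\,(\xi^{-1}\wedge|t-u|^H)$. Since
$$\int_0^\infty(\xi^{-1}\wedge r^H)\,r^{-\nu-1}dr=C\xi^{-1/(2H)},$$
Minkowski's inequality gives $\|\mathcal Kv(t)\|_p\leqslant C\xi^{-1}(t+L)^{-\nu}+C\sqrt p\,\xi^{-1/(2H)}$. Therefore
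$$\|\langle M\rangle\|_p\leqslant CpL\xi^{-1/H}\qquad\text{for all }p\geqslant1 .$$
So, for any fixed $K$, $\mathbb Ee^{K\langle M\rangle}\leqslant2$ when $\xi$ is large. Girsanov's theorem and uniqueness in Lemma 2.1 then give
$$\mathbb E\varphi(X_0^\eta)=\mathbb E[\varphi(X_0)\mathcal E(\eta v)] .$$

Fix $p>1/\gamma$. By the Cauchy–Schwarz inequality, $\mathbb E\,\mathcal E(\eta v)^{2p}\leqslant(\mathbb Ee^{8p^2\langle M\rangle})^{1/2}\leqslant2$ for large $\xi$. The second derivative of $\mathcal E(\eta v)$ in $\eta$ is $\big((M-\eta\langle M\rangle)^2-\langle M\rangle\big)\mathcal E(\eta v)$. Taylor's formula and the Burkholder–Davis–Gundy inequality thus give
$$\|\mathcal E(\eta v)-1-\eta M\|_p\leqslant C\eta^2L\xi^{-1/H}.$$
Since $f$ is bounded, $\|\varphi(X_0)\|_{p/(p-1)}\leqslant C\xi^{1/p}$. Hence
$$\big|\mathbb E\varphi(X_0^\eta)-\mathbb E\varphi(X_0)-\eta\,\mathbb E[\varphi(X_0)M]\big|\leqslant C\eta^2L\xi^{1/p-1/H}. \tag{15}$$
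For $\eta=\varepsilon$, the right-hand side is $o(\varepsilon\xi^{-1/H})$.

**Step 3.** Letting $\eta\to0$ in (15) identifies $\mathbb E[\varphi(X_0)M]$ with the derivative (5). By (14) and Proposition 5.2,
$$\begin{aligned}\mathbb E[\varphi(X_0)M]&=-\operatorname{Im}\int\psi'(y)e^{iy}\mathcal R_\xi(y/\xi)\,dy+O(\xi^{-2})\\&=\xi^{-1/H}\Big(\mathfrak g_Hf(0)\int\psi(y)\cos y\,dy+o(1)\Big).\end{aligned}$$
Finally, $\mathbb E\varphi(X_0)=f(0)+O(\xi^{-2})$ because $f'(0)=0$. Together with (14) and (15), this proves (13). ∎

**Example 6.2.** Let $H>1/2$, $\theta>0$ and $0<\gamma<2-1/H$. For the analytic drift $-\theta x-\xi^{-1-\gamma}\sin(\xi x)$, the proof shows that the number of modes tends to infinity with $\xi$.

## 7. Number of modes when $H<1/2$

This section shows that the opposite behaviour holds for $H<1/2$. We begin with two estimates whose constants depend only on $(H,\lambda,\Lambda)$. The first adapts the one-step approximation of Fournier and Printems [8]. See [2] for closely related bounds in $\mathbb L^1$-based Besov spaces.

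**Lemma 7.1.** *Let $H<1/2$. There is $\beta\in(2,3)$ such that $\{f_b:b\in\mathcal L\}$ is bounded in the Hölder space $C_b^\beta(\mathbb R)$.*

*Proof.* For $\delta\in(0,1]$, let $\widetilde B_t:=c_H\int_{-\delta}^t(t-u)^\nu dW_u$ for $t>-\delta$, and $\widetilde B_t:=0$ otherwise. Then $U:=X_0^b(B-\widetilde B)$ is independent of $\widetilde B$. By (3),
$$X_0=U+\widetilde B_0+V,\qquad|V|\leqslant\Lambda\int_{-\delta}^0|\widetilde B_t|\,dt,\qquad\|V\|_p\leqslant C_p\delta^{1+H}.$$
Let $\psi$ be a Schwartz function whose Fourier transform has compact support not containing $0$. Put $\psi_\xi:=\xi\psi(\xi\,\cdot)$ for $\xi\geqslant1$. Integrating over $\widetilde B_0$ gives
$$|\mathbb E\psi_\xi(x-U-\widetilde B_0)|\leqslant C\xi\exp(-\mathfrak c\xi^2\delta^{2H}).$$
Next, apply $|\psi(u+v)-\psi(u)|\leqslant C|v|(1+|v|)^2(1+|u|)^{-2}$ with $u=\xi(x-X_0)$ and $v=\xi V$. If $\xi\delta^{1+H}\leqslant1$, Hölder's inequality and the upper bound in (9) give
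$$\mathbb E|\psi_\xi(x-X_0+V)-\psi_\xi(x-X_0)|\leqslant C_p\,\xi^{1/p}\,\xi\delta^{1+H}.$$
Fix $2<\beta<3\wedge(1/H)$. Take $\delta=\xi^{-1/H+\eta}$, with $\eta>0$ and $1/p$ small enough. The two bounds yield $\|f*\psi_\xi\|_\infty\leqslant C\xi^{-\beta}$. Since $f$ is uniformly bounded, the Littlewood–Paley characterization of $C_b^\beta$ concludes the proof. ∎

**Lemma 7.2.** *Let $H<1/2$. There is $x_*$ such that, for every $b\in\mathcal D$, $(x-\mu)f'(x)<0$ whenever $|x-\mu|\geqslant x_*$.*

*Proof.* By translation and reflection, assume that $\mu=0$ and $x\geqslant1$. Put
$$\ell:=1\wedge\big(s_+^{-1}\Phi'((x+1)/s_-)\big),\qquad A:=\{x\leqslant X_0\leqslant x+\ell\}.$$
By (9), $\mathbb P(A)\geqslant\ell^2\geqslant e^{-Cx^2}$. Let $0<\delta\leqslant(\log2)/\Lambda$, to be fixed below. We use Girsanov's theorem with $L=\delta$.

**Step 1.** We integrate by parts in Bismut's way. Let $k(t):=(1+t/\delta)_+$. For $r\in\mathbb R$, the process $X-rk$ solves (1) with $dB$ replaced by $dB-v^rdt$, where
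$$v^r:=\big(r/\delta+b(X-rk)-b(X)\big)\mathbf 1_{[-\delta,0]} .$$
Hence $\mathbb E[\varphi(X_0-r)\mathcal E(v^r)]=\mathbb E\varphi(X_0)$ for $\varphi\in C_c^\infty$. As $r\to0$, $v^r/r$ converges boundedly to $1/\delta-b'(X)k$ on $[-\delta,0]$. Differentiating at $r=0$ gives
$$\mathbb E\varphi'(X_0)=\mathbb E[\varphi(X_0)(G+M)],\qquad G:=M(1/\delta),\quad M:=M(-b'(X)k).$$
Therefore
$$f(x)-f(x+\ell)=\mathbb P(A)\,\mathbb E(G+M\mid A). \tag{16}$$

**Step 2.** We have $\langle M\rangle\leqslant C\delta^{2-2H}$. By Jensen's inequality, for $u>0$,
$$e^{-u\mathbb E(M\mid A)}\leqslant\mathbb Ee^{-uM}/\mathbb P(A)\leqslant\exp(Cu^2\delta^{2-2H}+Cx^2).$$
Taking $u=x\delta^{H-1}$ gives $\mathbb E(M\mid A)\geqslant-C\delta^{1-H}x$. We now fix $\delta$ so small that
$$\mathbb E(M\mid A)\geqslant-x/(4s_+^2).$$

**Step 3.** Let $\widetilde X$ have drift $b-\delta^{-1}\mathbf 1_{t\geqslant-\delta}$, and let $\widetilde f$ and $\widetilde S$ be associated with $\widetilde X_0$. By (3), $\widetilde X_0\leqslant X_0-1/2$. So $\widetilde S(y)\geqslant S(y+1/2)\geqslant S(y)+1/(2s_+)$. Moreover, $S(y)\geqslant y/s_+$ for $y\geqslant0$. Applying (9) to both drifts gives
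$$\widetilde f(y)\leqslant(s_+/s_-)\,e^{-y/(2s_+^2)}f(y)\qquad\text{for a.e. }y\geqslant0 .$$
The variable $G$ is Gaussian, and Girsanov's theorem yields
$$\mathbb E(e^{-G}\mathbf 1_A)=e^{\operatorname{var}(G)/2}\int_x^{x+\ell}\widetilde f\leqslant Ce^{-x/(2s_+^2)}\,\mathbb P(A).$$
By Jensen's inequality, $\mathbb E(G\mid A)\geqslant x/(2s_+^2)-C$.

For large $x$, (16) now gives $f(x)-f(x+\ell)\geqslant\ell^2\,(x/(4s_+^2)-C)$. By Lemma 7.1, $\|f''\|_\infty\leqslant C$. Hence $-f'(x)\geqslant\ell\,(x/(4s_+^2)-C)$, which is positive for large $x$. ∎

**Theorem 7.3.** *Let $H<1/2$. Let $\mathcal M$ be the set of $b\in\mathcal D$ such that $f_b$ has finitely many critical points, all non-degenerate.*

1. *$\mathcal M$ is open and dense in $\mathcal D$, and the number of modes is locally constant on $\mathcal M$.*
2. *Every affine drift in $\mathcal D$ has a neighbourhood on which $f_b$ has exactly one mode.*
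3. *There is $\varepsilon_H>0$ such that, if $\Lambda\leqslant(1+\varepsilon_H)\lambda$, then $f_b$ has exactly one mode for every $b\in\mathcal D$.*

*Proof.* We prove openness, then density, and then deduce the last two assertions.

**Step 1.** Let $b_n\to b\in\mathcal M$. By weak continuity and Lemma 7.1, $f_{b_n}\to f_b$ in $C^2$ on compact sets. The medians converge too. By Lemma 7.2, all the critical points of all the $f_{b_n}$ therefore lie in one compact interval. The zeros of $f_b'$ are simple. So, for large $n$, $f_{b_n}'$ has the same number of zeros, all simple and with the same sign changes.

**Step 2.** Let $b\in\mathcal D_\infty$ and $K:=[\mu-x_*-1,\mu+x_*+1]$. For $p$ near $0\in\mathbb R^2$, let $f^p$ be the density associated with
$$b^p(x):=b(x)+p_1\cos(\xi x)+p_2\sin(\xi x).$$
It is smooth in $(p,x)$. By (5) and Proposition 5.2, uniformly in $x$ as $\xi\to\infty$,
$$(\partial_{p_1}+i\partial_{p_2})\,\partial_xf^p(x)\big|_{p=0}=-\big(e^{i\xi x}\mathcal R_\xi(x)\big)''=\xi^{2-1/H}e^{i\xi x}\big(\mathfrak g_Hf(x)+o(1)\big).$$
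By (9), we can fix $\xi$ so that this quantity does not vanish on $K$.

Choose a small ball $O$ around $0$ such that, for $p\in O$, we have $b^p\in\mathcal D$, the median moves by less than $1/2$, and $\nabla_p\partial_xf^p\neq0$ on $K$. Then $0$ is a regular value of $(p,x)\mapsto\partial_xf^p(x)$ on $O\times\operatorname{int}K$. By the parametric transversality theorem [11, Chapter 3], for almost every $p\in O$ it is a regular value of $x\mapsto\partial_xf^p(x)$ on $\operatorname{int}K$.

By Lemma 7.2, all the critical points of $f^p$ lie in a compact subset of $\operatorname{int}K$. For almost every $p\in O$ they are non-degenerate, hence finitely many. So $b$ is a limit of elements of $\mathcal M$.

**Step 3.** An affine drift has a Gaussian density, so the second assertion follows from the first.

Suppose that the third assertion fails. The process $\lambda^HX_{t/\lambda}$ solves (1) with drift $\lambda^{H-1}b(\lambda^{-H}\cdot)$. After this rescaling and a translation, we obtain counterexamples $b_n$ with $b_n(0)=0$ and $-1-1/n\leqslant b_n'\leqslant-1$. They converge to $x\mapsto-x$ in the class $\mathcal D$ with $(\lambda,\Lambda)=(1,2)$. This contradicts the second assertion. ∎

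**Remarks:**

1. For $H\neq1/2$, an estimator with values in the log-concave densities is inconsistent in $\mathbb L^1$ for an open dense set of drifts. For $H>1/2$, the same holds for an estimator with values in the continuous densities having at most $N$ modes. These shape constraints therefore cannot replace the model selection of [14].
2. The square integrability assumed in [14] already follows from [13]. Theorem 3.1 adds an explicit bound, which the Langevin equation attains when $H\geqslant1/2$. It also shows that the Gaussian exponents in (9) cannot be improved over $\mathcal D$.
3. For $H<1/2$ and large $\Lambda/\lambda$, we do not know whether every $b\in\mathcal D$ has a unimodal density. In that range, Theorem 7.3 gives finitely many modes on an open dense set, and a single mode near the affine drifts.
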